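# A Runge Phenomenon for Synthetic Survival Control: Exact Error Exponents in Gamma-Frailty Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic Survival Control (SSC; Han and Shah, 2025) predicts a counterfactual survival curve by principal component regression on Kaplan–Meier curves. Its guarantee assumes an exactly low-rank, well-conditioned panel, and is motivated by the approximate low rank of classical survival models. We determine how far the guarantee extends to one such model, the Cox model with a constant baseline hazard and gamma frailty of shape $k$. We assume that the donors' effects fill an interval, that the treated unit's effect is drawn from a bounded density, and that hazards are $b>1$ times higher in the post-period. With $K$ patients per unit and period, we find the exact error exponent of SSC, simultaneously for all ranks up to any fixed power of $\log K$.

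The exponent changes sign when the treated unit's pre-period survival probability equals $(1-1/b)^k$ times the product of the best and worst donors' survival probabilities. Above this threshold, the best error is $K^{-\kappa/2+o_p(1)}$ for an explicit $\kappa\in(0,1)$. Below it, no choice among these ranks is consistent: as the rank grows, the pre-period residual tends to zero and the post-period error tends to infinity. If the treated unit is uncensored up to the horizon, every estimator that is linear in its curve, and rate-optimal in that class over the donors' range, diverges in the same way.

## 1 Introduction

A synthetic control represents a treated unit as a weighted combination of untreated donors. Han and Shah (2025) bring this idea to time-to-event outcomes, with countries as units and successive lines of cancer therapy as periods. They learn the weights from first-line survival curves by principal component regression (PCR), and apply them to second-line curves. Their Theorem 2 proves consistency under four structural conditions:

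- The panel has low rank.
- The treated unit's factor lies in the span of the donors' factors.
- The post-period factors lie in the span of the pre-period factors.
- The donor matrix has a bounded condition number.

Their case for low rank is that a classical survival curve is a smooth function of the product of a unit effect and a time effect. Polynomial approximation then gives accuracy $\varepsilon$ with rank $O(\log(1/\varepsilon))$. It gives both span conditions as well. However, it also makes the singular values decay geometrically, so the last condition fails. This raises the question studied here: *in a classical survival model whose low-rank approximations are exponentially accurate, what error does SSC actually attain?*

The answer depends on two extrapolations. When the post-period hazard is higher, SSC must reach cumulative hazards that the pre-period never shows. When the treated unit lies outside the donors' range, as linear weights allow, SSC must also extrapolate across units. We show that each extrapolation subtracts an explicit amount from the error exponent. Neither makes the exponent negative alone, but together they can.

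### 1.1 Contributions

We work in a gamma-frailty Cox panel with independent censoring, a dense donor pool and a randomly drawn treated effect (Assumptions 1–3). The model includes the log-logistic proportional odds model with odds linear in time.

Our main result (Theorem 1) gives matching upper and lower bounds for SSC itself. If $\sigma_r$ is the smallest normalized singular value retained, the error is
$$\sigma_r^{\,1-\alpha-\beta}$$
up to factors subpolynomial in $1/\sigma_r$. Here $\alpha$ and $\beta$ are elliptic integrals that measure the extrapolation across units and across periods. The bounds hold simultaneously for all polylogarithmic ranks, so they cover cross-validation and oracle selection among those ranks.

The sign of $1-\alpha-\beta$ has an elementary description, which gives a sharp consistency threshold (Corollary 1). Beyond the threshold, improving the pre-period fit makes the counterfactual diverge, as in Runge's example for polynomial interpolation.

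We then show that the failure is not special to PCR. For an uncensored treated unit, every linear estimator whose rate over the donors' range is sufficiently close to the best linear rate diverges beyond the threshold (Theorem 2). Finally, we transfer the failure to panels that satisfy the low-rank and span conditions exactly, and on which every possible rank fails (Proposition 2).

### 1.2 Organization

Section 2 discusses earlier work. Section 3 gives the model and the results, and Section 4 gives the exactly low-rank example. Section 5 discusses limitations. The main proofs are in the appendices.

## 2 Related Works

**Synthetic Control and PCR.** Abadie et al. (2010) use convex weights. Agarwal et al. (2020, 2021) analyze linear weights learned by PCR, and the proof of Han and Shah (2025) builds on that analysis. Abadie et al. (2025) treat smooth nonlinear factor models through low-rank approximation and span conditions. Hirshberg (2021) bounds the error of least-squares weights with noisy donors. Simchowitz et al. (2023) bound the error on a missing matrix block under spectral decay and coverage conditions. These works give sufficient conditions for accuracy. We know of no earlier exact error exponent or consistency threshold for PCR that extrapolates in both directions of an analytic panel.

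**Synthetic Control for Survival Outcomes.** Curth et al. (2024) show that averaging individual event times biases survival estimates. SSC averages whole curves, and the failure found here has a different cause.

**Analytic Continuation.** Power laws with harmonic-measure exponents are well known for worst-case extrapolation in one variable (Demanet and Townsend, 2019; Trefethen, 2020; Grabovsky and Hovsepyan, 2020). The closest result is that of Brown and Grabovsky (2024), who find the exponent for mixtures of exponentials. Such exponents also occur in causal inference without overlap (arXiv:2612.45279). Our exponent $1-\beta$ is of this familiar type. What we add is the joint exponent, and a lower bound for a specified estimator in a fixed model, with no worst case taken.

Several tools are borrowed. The two-interval potential that we use also governs the singular values of Cauchy matrices (Beckermann and Townsend, 2017). Conditions of the form $\alpha+\beta<1$ appear in the theory of separately analytic functions (Siciak, 1969). Our rigidity lemma is a quantitative form of Walsh's (1946) principle that maximally convergent approximants have a determined growth rate elsewhere. Its last step is modeled on the splitting lemma of Bourgain et al. (2001).

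## 3 Framework: SSC in a Frailty Panel

### 3.1 Setup

There are $N$ donors, one treated unit $\star$, and two periods $p\in\{0,1\}$. Follow-up ends at a horizon that we normalize to $1$. Donors are observed under control in both periods. The treated unit is observed under control only in period $0$.

**Assumption 1 (Gamma-Frailty Panel).** For fixed $k>0$ and $b>1$, the survival functions under control are
$$S_{p,n}(t)=\psi(a_nb^pt),\qquad \psi(x)=(1+x)^{-k}.$$

Equivalently, each patient has hazard $a_nb^p$ multiplied by an unobserved $\mathrm{Gamma}(k,1)$ frailty. The case $k=1$ has proportional odds. We write $a=a_\star$. The estimand is $\theta(t)=S_{1,\star}(t)=\psi(abt)$.

**Assumption 2 (Sampling and Censoring).** Given the unit effects, the observed unit–period cells are independent, and each contains $K$ i.i.d. patients. Censoring times are independent of event times. Their law may vary between cells, and they are at least $1$ with probability at least $\delta>0$.

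**Assumption 3 (Design).** Fix $0<a_-<a_+$ and $c_0>0$.

(a) The donor effects are deterministic and lie in $[a_-,a_+]$. Every subinterval of length $\ell\ge(\log K)^{-3}$ contains at least $c_0\ell N$ of them.

(b) The time grid is $t_i=i/T$ for $1\le i\le T$, with $T\ge(\log K)^3$.

(c) The effect $a$ is independent of the donors' data. It has a fixed bounded density with compact support in $(0,\infty)$.

Part (a) holds with probability tending to one for $N\ge(\log K)^4$ independent draws from a density bounded below on $[a_-,a_+]$. Part (c) excludes accidental zeros of the bias, and the support may be arbitrarily short. We impose no upper bound on $N$ or $T$. All limits are taken as $K\to\infty$.

### 3.2 The SSC Estimator

Give $\mathbb R^N$ and $\mathbb R^T$ the *averaged* inner products, so that $\|\cdot\|$ is a root mean square. From the Kaplan–Meier curves $\widehat S_{p,n}$, define
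$$(Zw)_i=\frac1N\sum_m\widehat S_{0,m}(t_i)w_m,\qquad \widehat x_t=(\widehat S_{1,m}(t))_{m\le N},\qquad \widehat y=(\widehat S_{0,\star}(t_i))_{i\le T}.$$
Let $M,x_t,y$ be the corresponding objects built from the true curves.

Let $1\ge\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Z$. They are those of the donor matrix divided by $\sqrt{NT}$. If $Z_r^+$ is the pseudoinverse of the rank-$r$ truncation of $Z$, the estimator of Han and Shah is
$$\widehat\theta_r(t)=\langle\widehat x_t,Z_r^+\widehat y\rangle .$$
We fix any $A\ge3$ and consider all ranks
$$1\le r\le R:=\min\{N,T,\lfloor(\log K)^A\rfloor\}.$$
Rank $O(\log K)$ already approximates the panel to any fixed power of $1/K$. If $\min\{N,T\}\le(\log K)^A$, every possible rank is included.

### 3.3 The Exact Error

Let $E=[0,1]$ and $F=[-1/a_-,-1/a_+]$. The set $E$ contains the pre-period times, and $F$ contains the singularities of the donors' pre-period curves. Put
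$$Q(z)=z(z-1)(1+a_-z)(1+a_+z),\qquad I=\int_{-1/a_+}^{0}\frac{dz}{\sqrt{Q(z)}}.$$
Let $s_a$ be the point of $F$ nearest to $-1/a$. Define
$$\alpha=\frac1I\left|\int_{s_a}^{-1/a}\frac{dz}{\sqrt{Q(z)}}\right|,\qquad \beta=\frac1I\int_1^b\frac{dz}{\sqrt{Q(z)}},\qquad \kappa=1-\alpha-\beta .$$
We have $0\le\alpha<1$ and $0<\beta<1$, with $\alpha=0$ exactly when $a\in[a_-,a_+]$.

**Theorem 1 (Error of SSC).** *Suppose Assumptions 1–3 hold, and put $L_r=2+\log(1/\sigma_r)$. For every $\varepsilon>0$ there is a constant $C$ such that, for all large $K$, the following hold with probability at least $1-\varepsilon$, simultaneously for all $r\le R$:*
$$e^{-CL_r^{3/4}}\sigma_r^{\kappa}\ \le\ |\widehat\theta_r(1)-\theta(1)|\ \le\ \sup_{t\le1}|\widehat\theta_r(t)-\theta(t)|\ \le\ CL_r^C\sigma_r^{\kappa},$$
$$\|\widehat y-ZZ_r^+\widehat y\|\le CL_r^C\sigma_r^{1-\alpha}.$$

The proof is in Appendix C. The second display bounds the pre-period residual, whose exponent is always positive. The post-period exponent $\kappa$ has the sign of $a_c-a$, where
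$$1+a_c=\frac{b}{b-1}(1+a_-)(1+a_+).\tag{1}$$
In terms of survival probabilities,
$$\kappa>0\iff S_{0,\star}(1)>\Big(1-\frac1b\Big)^k\psi(a_-)\,\psi(a_+).$$

**Corollary 1 (Sharp Threshold).** *Suppose Assumptions 1–3 hold, and let $r_*=\lceil\log^2K\rceil$.*

*(a) If the support of $a$ lies in $(0,a_c)$, then*
$$\min_{r\le R}\ \sup_{t\le1}|\widehat\theta_r(t)-\theta(t)|=K^{-\kappa/2+o_p(1)},$$
*and rank $r_*$ attains this rate.*

*(b) If the support lies in $(a_c,\infty)$, then $\min_{r\le R}|\widehat\theta_r(1)-\theta(1)|$ is bounded away from zero in probability. For any data-dependent rank $\widehat r\le R$ that tends to infinity, the pre-period residual tends to zero and the post-period error tends to infinity, in probability. At rank $r_*$ the error is $K^{|\kappa|/2+o_p(1)}$.*

Clipping the estimate to $[0,1]$ does not restore consistency, because $\theta(1)$ is bounded away from $0$ and $1$.

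### 3.4 Other Estimators

An analyst who knows $\psi$ can apply $\psi^{-1}$ to three Kaplan–Meier values and estimate $a$ and $b$ at rate $K^{-1/2}$. We next show that linear estimators cannot match this, even when they know the model.

Suppose the treated unit is uncensored before the horizon. Its data are then $X_i=\min(\tau_i,1)$ for $i\le K$, where the $\tau_i$ are pre-period event times. Call an estimator of $\theta(1)$ *linear* if
$$\widetilde\theta=\frac1K\sum_{i=1}^K\varphi(X_i)$$
for a square-integrable $\varphi$. This includes every affine function of $\widehat y$, such as PCR or ridge regression tuned on the donors, with or without an intercept.

The function $\varphi$ may use the donors' data and the true values of $k,b,a_\pm$. We condition on the donors and regard $\varphi$ as fixed. Let $\mathcal R(\varphi)^2$ be its mean squared error when the treated effect is uniform on $[a_-,a_+]$. This is an idealized placebo criterion.

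**Theorem 2 (Linear Estimators).** *Suppose Assumptions 1–3 hold and the treated unit is uncensored before the horizon.*

*(a) There is a constant $C$ such that, for large $K$, every $\varphi$ satisfies $\mathcal R(\varphi)\ge K^{-(1-\beta)/2}(\log K)^{-C}$.*

*(b) If $\mathcal R(\varphi)\le K^{-(1-\beta)/2+o(1)}$ and the support of $a$ is disjoint from $[a_-,a_+]$, then $|\widetilde\theta-\theta(1)|=K^{-\kappa/2+o_p(1)}$.*

*(c) If the support of $a$ lies in $(a_c,\infty)$, there is $\eta>0$ such that, for large $K$,*
$$\mathcal R(\varphi)\le K^{-(1-\beta)/2+\eta}\quad\Longrightarrow\quad\Pr\big(|\widetilde\theta-\theta(1)|\ge K^\eta\big)\ge0.9 .$$

SSC at rank $r_*$ attains the exponent in (a). By (c), a linear estimator can be consistent beyond the threshold only if it loses a power of $K$ on the placebo criterion.

When the treated unit is a mixture of donors, the bound in (a) extends to all estimators. This follows from a standard duality argument (Donoho and Liu, 1991; Polyanskiy and Wu, 2019).

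**Proposition 1 (Convex Span).** *In the setting of Theorem 2, replace the treated curves by $S_{p,\star}=\sum_mw_mS_{p,m}$, where $w$ is an unknown probability vector. There are $c,C>0$ such that, for large $K$, every estimator of $\theta(1)$ has error at least $K^{-(1-\beta)/2}(\log K)^{-C}$ with probability at least $c$ for some $w$. SSC at rank $r_*$ has error at most $K^{-(1-\beta)/2+o_p(1)}$, uniformly in $w$.*

Both proofs are in Appendix D.

## 4 An Exactly Low-Rank Example

Take $k=1$, $b=4$ and $[a_-,a_+]=[1/9,1/4]$. The donors' pre-period survival at the horizon ranges from 80% to 90%. The threshold for the treated unit is $\frac34\cdot0.8\cdot0.9=54\%$. Let $a$ be uniform on $[1,2]$, so that its survival is between $1/3$ and $1/2$. Take $N=T=\lceil\log^5K\rceil$, equally spaced donor effects, and no censoring before the horizon.

**Proposition 2.** *There are survival panels within $O(K^{-2})$ of this one that have rank $O(\log K)$ and satisfy the factor model and both span conditions of Han and Shah (their Assumptions 4, 6 and 8) exactly. On these panels, the error of SSC, minimized over all ranks $1\le r\le N$, is bounded away from zero in probability.*

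*Proof.* The function $-\partial_z\psi(az)$ is positive and analytic on $[1/9,2]\times[0,4]$. Approximate it within $K^{-2}$ by a polynomial $q(a,z)$ of degree $d=O(\log K)$ in each variable. For large $K$, the functions
$$\widetilde S_{p,n}(t)=1-\int_0^{b^pt}q(a_n,z)\,dz$$
are survival curves on $[0,1]$. Each is the inner product of $((b^pt)^j)_{0\le j\le d+1}$ with a vector of polynomials of degree at most $d$ in $a_n$. Lagrange interpolation at $d+2$ grid points and at $d+1$ donors gives the two span conditions.

The law of the data changes by $O(NK\cdot K^{-2})=o(1)$ in total variation, and the estimand changes by $O(K^{-2})$. Now apply Corollary 1(b) with $A=6$. ∎

These panels also meet the sample-size condition of Han and Shah's Theorem 2, whose bound at the true rank would be $O_p((\log K)^{-1/2})$. They violate its condition-number assumption. Thus the theorem is not contradicted, but that assumption cannot be dropped, however the rank is chosen.

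## 5 Conclusion

In a gamma-frailty panel, exponentially accurate low-rank structure and a vanishing pre-period residual do not imply that SSC is consistent. Its error exponent is $1-\alpha-\beta$, and equation (1) locates the change of sign.

The results have several limitations. They use the singularity of $\psi$, so they do not cover the frailty-free link $e^{-x}$. They do not address the boundary case $a=a_c$, or ranks that exceed every power of $\log K$. The divergence concerns SSC and linear estimators, and is not an impossibility result for all methods. It would be useful to find a nonlinear method that crosses the threshold without knowing the link.

## Appendix A. The Potential and the Threshold

Throughout the appendices, $K$ is large and $c,C$ are positive constants that may depend on the fixed parameters. For $\sigma\in(0,1]$, put $L=2+\log(1/\sigma)$. We write $X\preceq Y$ for $X\le CL^CY$.

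Choose the branch of $\sqrt Q$ on $\mathbb C\setminus(E\cup F)$ that is positive on $(1,\infty)$. By the Schwarz–Christoffel formula, $\int_1^zQ^{-1/2}$ maps the upper half-plane onto a rectangle. The intervals $E$ and $F$ become its vertical sides, of length $I'=\int_0^1|Q|^{-1/2}$. Its horizontal sides have length $I$. By reflection,
$$\Phi(z)=\exp\Big\{\frac{\pi}{I'}\Big(I-\int_1^zQ^{-1/2}\Big)\Big\}$$
maps $\widehat{\mathbb C}\setminus(E\cup F)$ conformally onto $\{1<|\zeta|<\rho\}$, where $\rho=e^{\pi I/I'}$. Its inverse extends continuously to the closed annulus.

Define $u$ by $|\Phi|=\rho^u$. The formula for $\Phi$ gives the following facts.

- The function $u$ is continuous on the sphere and harmonic off $E\cup F$. It equals $1$ on $E$ and $0$ on $F$.
- We have $|u(z)-u(z')|\le C|z-z'|^{1/2}$, because the zeros of $Q$ are simple.
- We have $u(-1/a)=\alpha$ and $u(b)=1-\beta$. Also, $u\ge1-\beta$ on $[0,b]$.
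- The map $\Phi$ sends $(1,b]$ onto $[\rho_b,\rho)$, where $\rho_b=\rho^{1-\beta}$.

**The sign of $\kappa$.** Use the coordinate $v=1-1/z$. Then $E$ becomes $[-\infty,0]$ and $F$ becomes $[1+a_-,1+a_+]$. The points $-1/a$ and $b$ become $1+a$ and $1-1/b$.

The involution $v\mapsto(1+a_-)(1+a_+)/v$ preserves both intervals, so it preserves $u$. It exchanges $1-1/b$ and $1+a_c$. Moreover, $u$ is strictly decreasing on $(0,1+a_-)$ and strictly increasing on $(1+a_+,\infty)$. Since $1+a>1-1/b$, the difference $\kappa=u(b)-u(-1/a)$ has the sign of $a_c-a$.

## Appendix B. Helper Lemmas

The proof of Theorem 1 has three stages. Lemmas 1 and 2 show that PCR has small bias over the donors' range. Lemma 3 shows that this bias is as small as possible, which determines its size elsewhere. Lemmas 4 and 5 handle the sampling noise.

### B.1 Sampling and Extrapolation in Time

**Lemma 1.** *Let $J$ be $E$ or $[a_-,a_+]$. Let $\nu$ be the uniform distribution on $J$, or the empirical distribution of the grid or the donor effects, respectively. If $f$ is holomorphic and bounded by $H$ on a fixed neighborhood of $J$, then for $\sigma\in[1/K,1]$,*
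$$\sup_J|f|\le CL\big(\|f\|_{L^2(\nu)}+\sigma H\big).$$

*Proof.* Bernstein's approximation theorem gives a polynomial $q$ of degree at most $d=\lceil CL\rceil$ with $\sup_J|f-q|\le\sigma H$. Markov's inequality states that $\sup_J|q'|\le2d^2|J|^{-1}\sup_J|q|$. Hence $|q|$ is at least half its maximum on an interval of length $|J|/(4d^2)$. Since $d=O(\log K)$, Assumption 3 gives this interval mass at least $c/d^2$. Therefore $\sup_J|q|\le Cd\|q\|_{L^2(\nu)}$, and the claim follows. ∎

**Lemma 2.** *For $w\in\mathbb R^N$, $t\in[0,1]$ and $\sigma\in[1/K,1]$,*
$$|\langle x_t,w\rangle|\preceq\sigma^{-\beta}\big(\|Mw\|+\sigma\|w\|\big).$$

*Proof.* Normalize so that $\|Mw\|+\sigma\|w\|=\sigma$. Put $f(z)=N^{-1}\sum_mw_m\psi(a_mz)$. Lemma 1 gives $|f|\preceq\sigma$ on $E$. With principal branches, the function
$$\widetilde f(z)=\frac1N\sum_mw_m\Big(\frac{1+a_+z}{1+a_mz}\Big)^k$$
is holomorphic on $\widehat{\mathbb C}\setminus F$. It equals $(1+a_+z)^kf(z)$ on $[0,b]$, and $|\widetilde f|\le C(1+\operatorname{dist}(z,F)^{-k})$.

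Set $\eta=(1-\beta)/L$. The curve $\{u=\eta\}$ is at distance at least $c\eta^2$ from $F$, so $|\widetilde f|\preceq1$ there. Also $\sigma^{-\eta}\le e$. The maximum principle for $\log|\widetilde f|-u\log\sigma$ on $\{\eta<u<1\}$ now gives $|\widetilde f|\preceq\sigma^u$ on $\{u\ge\eta\}$. Evaluate at $z=bt$, where $u\ge1-\beta$. ∎

### B.2 Rigidity of the Bias

We regard the bias as a function of $s=-1/a$. In this variable, $\psi(at)=(1-t/s)^{-k}$.

**Lemma 3.** *Fix a compact interval $J$ with $F\subset J\subset(-\infty,0)$. Let $P(s)=(1-b'/s)^{-k}$ for some $b'\in[0,b]$. Let $G$ be holomorphic on $\widehat{\mathbb C}\setminus E$, and put $B=P-G$. Suppose that, for some $\sigma\in(0,1]$, $D>0$ and number $g_0$,*
$$\sup_F|B|\le D\sigma^{1-\beta},\qquad |G(s)-g_0|\le D\sigma^{-\beta}\big(1+\operatorname{dist}(s,E)^{-k-1}\big).\tag{2}$$
*Define*
$$\Delta=\log L+\log(1+D),\qquad W(s)=\log\frac{|B(s)|}{\sigma^{1-\beta-u(s)}}.$$
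*Then (i) holds. If $b'=b$, so do (ii)–(iv).*

*(i) $W\le C\Delta$ on $J$.*

*(ii) $1\preceq D$.*

*(iii) $\int_J|W(s)|\,ds\le C\Delta$.*

*(iv) For $H>0$, the set $\{s\in J:W(s)<-H\}$ has length at most $C\exp\{-cH/(L^{2/3}\Delta)\}$.*

*Proof.* Regard $B,P,G$ as functions of $\zeta=\Phi(s)$. Let $B_n,P_n,G_n$ be their Laurent coefficients in $1<|\zeta|<\rho_b$.

**Coefficients.** For $n\ge1$, apply Cauchy's estimate to $B$ on $\{u=0\}$, to $G-g_0$ on $\{u=1-\frac1{2n}\}$, and to $P$ on $\{u=(1-\beta)(1-\frac1{2n})\}$. The last two curves are at distance at least $cn^{-2}$ from $E$ and $[0,b]$, respectively. Thus
$$|B_n|\le D\sigma^{1-\beta},\qquad |G_n|\le CD\sigma^{-\beta}n^{2k+2}\rho^{-n},\qquad |P_n|\le Cn^{2k}\rho_b^{-n}.\tag{3}$$

We also use the transfer theorem of Flajolet and Odlyzko (1990). If $f$ is holomorphic in a disc of radius greater than $1$ slit along $[1,\infty)$, and $f(z)\sim(1-z)^{-k}$ as $z\to1$ with $k>0$, then its Taylor coefficients are asymptotic to $n^{k-1}/\Gamma(k)$.

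The function $P_+=P-\sum_{n<0}P_n\zeta^n$ extends holomorphically to $\{|\zeta|<\rho\}\setminus[\rho_b,\rho)$. If $b'=b$, it is asymptotic at $\rho_b$ to a nonzero multiple of $(1-\zeta/\rho_b)^{-k}$, because $\Phi'(b)\ne0$. Hence there is a constant $n_*\ge1$ such that
$$|P_n|\ge cn^{k-1}\rho_b^{-n}\qquad(n\ge n_*,\ b'=b).\tag{4}$$

Set $n_0=n_*+\lceil\log(1/\sigma)/\log\rho\rceil$. Then $n_0\le CL$ and $|\zeta|^{n_0}\asymp\sigma^{-u}$. Applying (3) and (4) to $P_{n_0}=B_{n_0}+G_{n_0}$ proves (ii).

**Upper bound.** Fix a closed disc $\mathbb D$ in the open left half-plane, centered on the real axis, with $J$ in its interior. On $\mathbb D$ we have $|P|\le1$ and $u\le1-c$. Define the tails
$$G_>=\sum_{n>n_0}G_n\zeta^n,\qquad P_>=P_+-\sum_{n=0}^{n_0}P_n\zeta^n.$$
We claim that, on $\Phi(\mathbb D\setminus F)$ and on the unit circle,
$$|G_>|+|P_>|\preceq(1+D)\sigma^{1-\beta}|\zeta|^{n_0}.\tag{5}$$

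For $G_>$, sum the bound in (3). For $P_>$, put $x=|\zeta|/\rho_b$ and consider two cases.

- If $x\le\rho_b^{-1/(2n_0)}$, summing (3) gives $|P_>|\le Cn_0^{2k+1}x^{n_0}$.
- Otherwise $|\zeta|\ge\rho_b^{1/2}$. Since $|P_n|\le1$ for $n<0$, we have $|P_+|\le C$. Also $x^n\le Cx^{n_0}$ for $0\le n\le n_0$. The same bound follows from the definition of $P_>$.

This proves (5). Next, $B-P_>+G_>=\sum_{n\le n_0}B_n\zeta^n$. After division by $\zeta^{n_0}$, this series is holomorphic on $|\zeta|>1$, including infinity. By (2) and (5), it is $\preceq(1+D)\sigma^{1-\beta}$ on the unit circle, and hence everywhere outside it. Adding back the tails gives $W\le C_1\Delta$ on all of $\mathbb D$. This proves (i).

**A point of near equality.** From now on, $b'=b$. Put $n_1=n_0+\lceil C_2\Delta\rceil$. By (3) and (4),
$$|G_{n_1}|/|P_{n_1}|\le CDn_1^{k+3}\rho^{-\beta C_2\Delta}\le\tfrac12$$
for a large enough constant $C_2$. Therefore $|B_{n_1}|\ge|P_{n_1}|/2\ge e^{-C\Delta}\sigma^{1-\beta}$.

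Let $\Gamma$ be a fixed circle in the interior of $\mathbb D$ that encloses $J$. Deforming the contour gives
$$|B_{n_1}|=\frac1{2\pi}\Big|\oint_\Gamma B\,\Phi^{-n_1-1}\Phi'\,ds\Big|\le C\max_\Gamma|B|\sigma^{u}.$$
Hence $W(s_1)\ge-C\Delta$ for some $s_1\in\Gamma$.

**Integral bound.** The function $V=W-C_1\Delta$ is nonpositive and upper semicontinuous on $\mathbb D$. It is subharmonic on $\operatorname{int}\mathbb D\setminus J$. The harmonic measure of this domain, seen from any point of $\Gamma$, dominates $c\,ds$ on $J$. This follows by comparison with the upper half-disc and Harnack's inequality. Thus
$$-C\Delta\le V(s_1)\le c\int_JV\,ds,$$
which proves (iii).

**Exceptional set.** We use Cartan's estimate (Levin, 1996, Lecture 11). Suppose $f$ is holomorphic on $|z|\le2e\ell$, with $|f(0)|=1$ and $\log|f|\le m$. Then, for $\eta\in(0,1)$, we have $\log|f|\ge-m\log(C/\eta)$ on $|z|\le\ell$, outside discs whose radii sum to at most $\eta\ell$.

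Divide $J$ into equal intervals of length $\ell\asymp L^{-2/3}$, with $2e\ell<\operatorname{dist}(J,\partial\mathbb D)$. By (iii), each interval contains a point $s'$ with $|W(s')|\le C\Delta/\ell$. For $|s-s'|\le2e\ell$, the upper bound on $W$ and the Hölder continuity of $u$ give
$$\log|B(s)/B(s')|\le C\Delta/\ell+CL\sqrt\ell\le CL^{2/3}\Delta.$$
Cartan's estimate then gives $W\ge-CL^{2/3}\Delta\log(C/\eta)$ on the interval, outside a set of length at most $2\eta\ell$. Choose $\eta$ to make this lower bound equal to $-H$, and sum over the intervals. This proves (iv). If the chosen $\eta$ is at least $1$, the claim is trivial. ∎

### B.3 Kaplan–Meier Errors

**Lemma 4.** *Consider a cell satisfying Assumption 2 whose hazard on $[0,1]$ lies between two positive constants. Then $\mathbb E\sup_{t\le1}|\widehat S(t)-S(t)|^2\le C/K$.*

*For $g\in\mathbb R^T$, put*
$$X=\langle g,\widehat S-S\rangle,\qquad \phi_g(x)=\frac1T\sum_ig_iS(t_i)\mathbf 1\{x\le t_i\}.$$
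*For every $\xi\in\mathbb R$ and every positive $h\ge\|g\|K^{-3/4}$,*
$$\Pr(|X-\xi|\le h)\le C\min\Big\{\frac{h\sqrt K}{\|\phi_g\|_{L^2[0,1]}},\Big(\frac h{|\xi|}\Big)^{2/3}\Big\}+CK^{-1/2}.$$

*Proof.* Let $\lambda$ be the hazard, $Y$ the number at risk, and $\pi=\mathbb EY/K\ge c$. Let $\mathsf m$ be the event martingale, so that $d\langle\mathsf m\rangle=Y\lambda\,dx$.

The event $Y(1)\ge K\pi(1)/2$ has probability at least $1-e^{-cK}$. On it, Duhamel's identity (Andersen et al., 1993, §IV.3) gives
$$\widehat S(t)-S(t)=-S(t)\int_0^tU\,d\mathsf m,\qquad U(x)=\frac{\widehat S(x-)}{S(x)Y(x)}\mathbf 1\{Y(x)\ge K\pi(1)/2\}.$$
The process $U$ is predictable and at most $C/K$, so Doob's inequality proves the first claim.

That claim and $\operatorname{Var}Y(x)\le K$ give $\mathbb E(KU(x)-1/\pi(x))^2\le C/K$. Since $|\phi_g|\le\|g\|$, the martingale isometry yields
$$X=X_0+X_1,\qquad X_0=-\frac1K\int_0^1\frac{\phi_g}{\pi}\,d\mathsf m,\qquad \mathbb EX_1^2\le C\|g\|^2K^{-2}.$$
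In particular, $\Pr(|X_1|>h)\le CK^{-1/2}$.

The variable $X_0$ is a mean of $K$ i.i.d. centered variables bounded by $C\|g\|$. Its variance satisfies $v^2\ge c\|\phi_g\|_{L^2}^2/K$. The Berry–Esseen theorem gives
$$\Pr(|X_0-\xi|\le2h)\le Ch/v+C\|g\|/(Kv)\le Ch/v.$$
If $|\xi|\ge4h$, Chebyshev's inequality also bounds this probability by $4v^2/\xi^2$. The geometric mean of the two bounds, with weights $2/3$ and $1/3$, is $C(h/|\xi|)^{2/3}$. If $|\xi|<4h$, this last bound is trivial. ∎

### B.4 Singular Values

**Lemma 5.** *For every $r$, we have $\sigma_r\le Ce^{-cr}+\|Z-M\|$. With probability tending to one, $\sigma_R\ge K^{-1/2}(\log K)^{-C}$.*

*Proof.* Polynomial approximation in $t$ bounds the $r$th singular value of $M$ by $Ce^{-cr}$. Weyl's inequality gives the first claim.

For the second, we use the distance-to-a-hyperplane method (see Rudelson and Vershynin, 2008). Split the grid into $R$ consecutive blocks, each with at least $T/(2R)$ points. Let $\mathcal V$ be the space of vectors that are constant on each block.

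A unit vector $g\in\mathcal V$ has $|g_i|\ge1$ on some block, say with $j$ points. Across this block, $\phi_g$ takes $j+1$ monotone values with gaps at least $c/T$. Each value is taken on an interval of length $1/T$ in $[0,1]$, except possibly a final value of zero. Hence $\|\phi_g\|_{L^2}^2\ge cj^3/T^3\ge cR^{-3}$. With $h=K^{-1/2}R^{-4}$, Lemma 4 gives
$$\Pr\big(|\langle g,\widehat S_{0,m}\rangle|\le h\big)\le CR^{-2}.$$

Form $\lfloor N/R\rfloor$ disjoint groups of $R$ donors, and project their curves onto $\mathcal V$. Call a group *good* if each projected curve is at distance greater than $h$ from the span of the others. Condition on the other curves and take $g$ to be a unit normal to their span. A union bound shows that each group is good with probability at least $1-C/R$.

For a good group, the inverse of the $R\times R$ matrix of projected curves, in an orthonormal basis of $\mathcal V$, has squared Frobenius norm at most $R/h^2$. Thus the sum of $\langle g,\widehat S_{0,m}\rangle^2$ over the group is at least $h^2/R$ for every unit $g\in\mathcal V$.

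By Markov's inequality, at least half the groups are good with probability at least $1-C/R$, which tends to one. In that case $\|Z^*g\|\ge h/(2R)$ for all unit $g\in\mathcal V$, so $\sigma_R\ge h/(2R)$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

Constants may now depend on $\varepsilon$. By Lemmas 4 and 5, there is an event $\mathcal E$, determined by the donors and of probability at least $1-\varepsilon/3$, on which
$$\|Z-M\|+\sup_t\|\widehat x_t-x_t\|\le CK^{-1/2},\qquad \sigma_R\ge K^{-1/2}(\log K)^{-C}.$$
Also, $\|\widehat y-y\|\le CK^{-1/2}$ on an event $\mathcal E'$ of probability at least $1-\varepsilon/3$.

Fix donor data in $\mathcal E$ and a rank $r\le R$. Write $\sigma=\sigma_r$ and $L=L_r$. Then
$$K^{-1/2}\preceq\sigma,\qquad cr^{1/A}\le L_r\le\tfrac12\log K+C\log\log K.\tag{6}$$
For the first bound, note that $L\ge\frac12\log K$ whenever $\sigma<K^{-1/2}$. The lower bound on $L_r$ follows from Lemma 5 and $\min\{r,\log K\}\ge r^{1/A}$. Fix an interval $J$ as in Lemma 3 that contains the support of $-1/a$.

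**Decomposition.** Put $g_t=(Z_r^+)^*\widehat x_t$, and define
$$G_t(s)=\frac1T\sum_ig_{t,i}(1-t_i/s)^{-k},\qquad B_t(s)=(1-bt/s)^{-k}-G_t(s).$$
These functions depend only on the donors. Since $\widehat\theta_r(t)=\langle g_t,\widehat y\rangle$,
$$\widehat\theta_r(t)-\theta(t)=\langle g_t,\widehat y-y\rangle-B_t(-1/a).\tag{7}$$

**Bounding the bias on the donors.** Lemma 2 and (6) give
$$|\langle\widehat x_t,w\rangle|\preceq\sigma^{-\beta}(\|Zw\|+\sigma\|w\|).$$
First take $w=Z_r^+v$ with $\|v\|=1$. Then $\|Zw\|\le1$ and $\|w\|\le1/\sigma$, so $\|g_t\|\preceq\sigma^{-\beta}$.

Next take a unit vector $w$ orthogonal to the top $r$ right singular vectors. Then $\|Zw\|\le\sigma$. The projection of $\widehat x_t$ onto the space of such vectors is $\widehat x_t-Z^*g_t$, so its norm is $\preceq\sigma^{1-\beta}$. By (6), the same bound holds for $x_t-M^*g_t$.

The entries of this last vector are $B_t(-1/a_m)$. The function $a'\mapsto B_t(-1/a')$ is holomorphic and $\preceq\sigma^{-\beta}$ near $[a_-,a_+]$. Lemma 1 therefore gives
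$$\|g_t\|\preceq\sigma^{-\beta},\qquad \sup_F|B_t|\preceq\sigma^{1-\beta}.\tag{8}$$
Thus (2) holds with $b'=bt$ and $D\preceq1$, uniformly in $t$ and $r$.

**Upper bounds.** On $\mathcal E'$, the first term of (7) is $\preceq\sigma^{1-\beta}\le\sigma^\kappa$. The second is $\preceq\sigma^\kappa$ by Lemma 3(i).

For the pre-period residual, let $g$ be any unit vector orthogonal to the top $r$ left singular vectors. Then $\|M^*g\|\preceq\sigma$. By Lemma 1, condition (2) holds with $D\preceq1$, $b'=0$ and
$$G(s)=1-\sigma^{-\beta}\,\frac1T\sum_ig_i(1-t_i/s)^{-k}.$$
Lemma 3(i) gives $|\langle g,y\rangle|\preceq\sigma^{1-\alpha}$. On $\mathcal E'$, the same holds for $\widehat y$. The supremum over $g$ is the norm of the residual.

**Lower bound.** We continue to condition on the donors, but do not condition on $\mathcal E'$. Fix $\gamma\ge1$ and put $H=\gamma L^{3/4}$. The variable $-1/a$ has a bounded density, and $\Delta\le C\log L$. Lemma 3(iv) gives
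$$\Pr\big(|B_1(-1/a)|<e^{-H}\sigma^\kappa\big)\le C\exp(-c\gamma L^{1/13}).$$

Now condition on a value of $a$ outside this exceptional set. Apply Lemma 4 with $g=g_1$, $\xi=B_1(-1/a)$ and $h=e^{-2H}\sigma^\kappa$. Its hypothesis holds for large $K$, because (6) and (8) give $h\ge\|g_1\|K^{-1/2-o(1)}$ uniformly in $r$. By (7),
$$\Pr\big(|\widehat\theta_r(1)-\theta(1)|\le e^{-2H}\sigma^\kappa\ \big|\ a\big)\le Ce^{-2H/3}+CK^{-1/2}.$$

**Collecting terms.** By (6), the total failure probability over all ranks is at most
$$C\sum_{r\ge1}\exp\big(-c\gamma r^{1/(13A)}\big)+CRK^{-1/2}.$$
Choose $\gamma$ large, and then $K$ large, to make this less than $\varepsilon/3$. Theorem 1 follows. ∎

**Proof of Corollary 1.** By Appendix A, $\kappa$ has a constant sign and is bounded away from zero on the support of $a$. Assumption 3 gives $r_*\le R$ for large $K$. Lemma 5 gives $\sigma_{r_*}=K^{-1/2+o_p(1)}$, which proves both claims about rank $r_*$.

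If $\kappa>0$, Theorem 1 and the upper bound on $L_r$ in (6) give the lower bound for every rank.

If $\kappa<0$, the error is at least $c\exp(|\kappa|L_r-CL_r^{3/4})$ on the event of Theorem 1. This is bounded below uniformly in $r$, and by (6) it tends to infinity with $r$. The residual bound tends to zero with $r$, because $\alpha$ is bounded away from $1$. ∎

## Appendix D. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Set $\sigma=K^{-1/2}$. Let $\mu$ be Lebesgue measure on $[0,1)$ plus a unit mass at $1$. With $s=-1/a$, the density of $X_i$ with respect to $\mu$ is
$$p_s(x)=\frac{k}{x-s}(1-x/s)^{-k}\quad(x<1),\qquad p_s(1)=(1-1/s)^{-k}.$$
As a function of $s$, it is holomorphic on $\widehat{\mathbb C}\setminus E$ and bounded by $C(1+\operatorname{dist}(s,E)^{-k-1})$. By analytic continuation, $\int p_s\,d\mu=1$ for all such $s$.

Put $G(s)=\int\varphi p_s\,d\mu$ and $B(s)=(1-b/s)^{-k}-G(s)$. The bias of $\widetilde\theta$ is $-B(s)$. Write $\mathcal R=\mathcal R(\varphi)$.

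For $s\in F$ we have $p_s\ge c$. The variance part of the risk therefore gives a constant $g_0$ with $\|\varphi-g_0\|_{L^2(\mu)}\le C\mathcal R/\sigma$. The bias part shows that $a'\mapsto B(-1/a')$ has root mean square at most $\mathcal R$ on $[a_-,a_+]$. In particular, $|B|\le\mathcal R$ somewhere on $F$, so $|B|\le C(1+\mathcal R/\sigma)$ near $F$.

Lemma 1 now gives $\sup_F|B|\le CL(\mathcal R+\sigma)$. Hence (2) holds with
$$D=CL(\mathcal R+\sigma)\sigma^{\beta-1}.$$
Also, given $a$, the standard deviation of $\widetilde\theta$ is at most $C\mathcal R$, because $p_s\le C$ for $s\in J$.

*(a)* Lemma 3(ii) gives $\sigma^{1-\beta}\preceq\mathcal R+\sigma$. Since $\beta>0$, the term $\sigma$ is negligible.

*(b)* Here $\Delta=o(\log K)$. Lemma 3(iii) and Markov's inequality give $|B(-1/a)|=K^{-\kappa/2+o_p(1)}$. The sampling error $O_p(\mathcal R)$ is smaller by a power of $K$, because $\alpha$ is bounded away from zero.

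*(c)* Here $\Delta\le2\eta\log K$ for large $K$. Lemma 3(iii) and Markov's inequality give $|B(-1/a)|\ge K^{|\kappa|/2-C\eta}$ with probability at least $0.95$, where $C$ does not depend on $\eta$. For small $\eta$, this exceeds $2K^\eta$ and $\mathcal R\to0$. Chebyshev's inequality completes the proof. ∎

For SSC at rank $r_*$, (8) and Lemma 4 give $\mathcal R\le K^{-(1-\beta)/2+o_p(1)}$, as claimed in Section 3.4.

**Proof of Proposition 1.** For the upper bound, (7) holds with $B_t(-1/a)$ replaced by $\sum_mw_mB_t(-1/a_m)$. Apply (8) and Lemma 4 at rank $r_*$.

For the lower bound, write $f_m=p_{-1/a_m}$. On the space $\{\nu\in\mathbb R^N:\sum_m\nu_m=0\}$, define
$$\|\nu\|_*=\sum_m|\nu_m|+\sqrt K\,\Big\|\sum_m\nu_mf_m\Big\|_{L^2(\mu)}.$$
Let $\omega$ be the norm of the functional $\nu\mapsto\sum_m\nu_m\psi(a_mb)$. The Hahn–Banach theorem gives a function $\varphi$ and a constant $g_0$ such that
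$$\|\varphi-g_0\|_{L^2(\mu)}\le\omega\sqrt K,\qquad \max_m\Big|\psi(a_mb)-\int\varphi f_m\,d\mu\Big|\le\omega.$$
Repeat the proof of Theorem 2(a), with $\omega$ in place of $\mathcal R$ and the donors' empirical distribution in Lemma 1. It gives $\omega\ge K^{-(1-\beta)/2}(\log K)^{-C}$.

Choose $\nu$ with $\|\nu\|_*=1$ that attains $\omega$. Its positive and negative parts have the same mass, which is at most $1/2$. Add the missing mass to the first coordinate of each part. This gives two probability vectors whose difference is $\nu$.

Their estimands differ by $\omega$, and their donor data have the same law. Since $f_m\ge c$, the $\chi^2$ divergence between their laws for one treated patient is at most $C/K$. For $K$ patients it is at most $e^C-1$. By Le Cam's two-point bound, every estimator has error at least $\omega/2$ with probability at least $c$ under one of the two vectors. ∎
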